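\documentclass{article}
\title{Sharp product bounds for the Patnaik-Pearson intrinsic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\coldem}{\mathrm{coldem}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\myqed}{\hfill$\blacksquare$\medskip}

\begin{document}
\maketitle

\begin{abstract}
We determine how the Patnaik-Pearson dimension $\PP$ of a data manifold can change under multiplication by randomly oriented weight matrices. Hadfield gave a two-sided bound for the expected dimension of a product, for two Pareto ensembles and asymptotically in the width $d$. We prove that this bound holds for every $d$ and for arbitrary singular values, with no error term. In particular, $\PP$ is a supermartingale along the layers of a rotationally invariant linear network. We then show that for large $d$ the upper bound can be strictly improved, and we find the optimal one. If the factors have normalised dimensions $s_1,\ldots,s_L$, the possible limiting values for the product form exactly the interval $[s_1\cdots s_L,\,\Phi(s_1,\ldots,s_L)]$, where $\Phi$ is an explicit integral, attained by projections. As applications we settle Hadfield's product conjecture for rotationally invariant ensembles, compute the limit for Pareto ensembles, and bound the decay of dimension with depth.
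\end{abstract}

\section{Introduction}

In this paper we ask how much of the intrinsic dimension of a data manifold survives multiplication by the weight matrices of a neural network.

Loss of rank with depth has been examined from several directions. In \cite{feng} Feng et al. study the decrease of rank through the layers of deep networks. In \cite{huh} Huh et al. consider the entropy-based effective rank of Roy and Vetterli \cite{roy} for products of large Gaussian matrices, and find that it decreases with the number of factors. In \cite{everett} Everett investigates how skip connections and normalisation counteract this. The $S$-transform of free probability was applied to the spectra of deep networks by Pennington, Schoenholz and Ganguli \cite{pennington}.

Our starting point is the work of Hadfield \cite{hadfield}. For a non-zero matrix $A$ with singular values $\lambda_i$, put $\nu(A)=(\sum\lambda_i)^2/\sum\lambda_i^2$. The Patnaik-Pearson dimension $\PP(X)$ of an $N\times d$ data matrix $X$ is the value of $\nu$ after centring. The main theorem of \cite{hadfield} (Theorem 4.4 there) states that if $X$ and a $d\times d$ weight matrix $W$ have iid Pareto singular values and a random relative orientation, then for sufficiently large $N$ and $d$,
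\begin{equation}
\label{hadfield_bound}
\tfrac1d\EE\,\PP(X)\cdot\tfrac1d\EE\,\PP(W)\le\tfrac1d\EE\,\PP(XW)\le\min\{\tfrac1d\EE\,\PP(X),\tfrac1d\EE\,\PP(W)\}.
\end{equation}
Conjecture 4.1 of \cite{hadfield} proposes an extension to other ensembles and to rectangular $W$. If either tail exponent is at most $2$, all three terms of (\ref{hadfield_bound}) tend to zero, so a comparison of limits gives no information about the heaviest tails.

There is related work in quantum information. Suitably normalised, the nuclear norm of a product is the root fidelity of two states, and $\nu/d$ is the fidelity with the maximally mixed state; see \.Zyczkowski and Sommers \cite{zyczkowski}. For a Haar orthogonal matrix $Q$, concavity of the root fidelity, used as in Zhang, Chen and Bu \cite{zhang}, bounds $(\EE\|AQB\|_1)^2/\EE\|AQB\|_F^2$ by $\min\{\nu(A),\nu(B)\}$. However, this ratio of expectations lies \emph{below} $\EE\,\nu(AQB)$, so it does not give the upper bound in (\ref{hadfield_bound}).

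We improve (\ref{hadfield_bound}) in two ways. First, we remove both the limit and the assumption on the spectra. For all non-zero $A$ and $B$, of shapes $N\times d$ and $d\times m$, we prove (Theorem \ref{thm_finite}):
\begin{equation}
\label{intro_finite}
\tfrac1d\,\nu(A)\,\nu(B)\le\EE\,\nu(AQB)\le\min\{\nu(A),\nu(B)\}.
\end{equation}
The difficulty is in the upper bound, which becomes false if $\nu$ is replaced by $\nu^\gamma$ for any $\gamma>1$.

Second, we find the best possible bounds for large $d$, for any number of factors. Let $Y=A_1Q_1A_2\cdots Q_{L-1}A_L$, with independent Haar orthogonal $Q_i$, and let $s_i=\nu(A_i)/d$. Then, uniformly over all choices of the $A_i$ (Theorem \ref{thm_sharp}):
\begin{equation}
\label{intro_sharp}
s_1\cdots s_L\le\tfrac1d\EE\,\nu(Y)\le\Phi(s_1,\ldots,s_L)+o(1),
\end{equation}
and every value between the two bounds occurs as a limit. For two factors,
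$$
\Phi(s,t)=\left(\frac2\pi\int_0^{\min\{s,t\}}\sqrt{\frac{(1-u/s)(1-u/t)}{u(1-u)}}\;du\right)^2 .
$$
This is strictly less than $\min\{s,t\}$ for all $s,t\in(0,1)$. For example $\Phi(\frac12,\frac12)=4/\pi^2\approx0.405$. For $L$ factors with a common value $s<1$, the minimum stays equal to $s$, whereas $\Phi$ decays like $1/L$. The proof starts from a formula of Haagerup and M\"oller \cite{haagerup} for fractional moments. To this we add a convexity argument showing that projections are extremal, and an estimate for outlying singular values, which the limiting spectrum does not record.

Finally, we apply these results to the product conjecture, to Pareto ensembles and to deep linear networks.

\section{Preliminaries}

\subsection{Matrices and the Patnaik-Pearson dimension}

All matrices are real. We collect the notation and standard facts that we need.\\

{\bf Norms:} The nuclear norm $\|A\|_1$ is the sum of the singular values of $A$, and $\|A\|_F$ is the Frobenius norm. Thus $\nu(A)=\|A\|_1^2/\|A\|_F^2$ lies between $1$ and the rank of $A$. By the triangle inequality, $\|A\|_1$ is at most the sum of the lengths of the rows of $A$.\\

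{\bf Centring:} As in \cite{hadfield}, $X_{\coldem}=(I-\frac1N{\bf 1}{\bf 1}^t)X$ and $\PP(X)=\nu(X_{\coldem})$. We call $X$ column-demeaned if $X=X_{\coldem}$. For any weight matrix $W$ and bias vector ${\bf b}$,
\begin{equation}
\label{centring}
(XW+{\bf 1}{\bf b}^t)_{\coldem}=X_{\coldem}W.
\end{equation}

{\bf Random orientation:} The letter $Q$ always denotes a Haar-distributed element of $O(d)$. The non-zero singular values of $AQB$ are those of $(A^tA)^{1/2}Q(BB^t)^{1/2}$. By invariance of Haar measure, we may therefore take $A$ and $B$ to be non-negative diagonal $d\times d$ matrices when studying them. It follows that $AQB\neq0$ almost surely if $A,B\ne0$. Since $\EE\,Q_{ij}^2=1/d$, it also follows that
\begin{equation}
\label{frobenius}
\EE\|AQB\|_F^2=\tfrac1d\|A\|_F^2\|B\|_F^2 .
\end{equation}

{\bf Two integral inequalities:} Chebyshev's inequality says that two non-increasing functions of a real random variable have non-negative covariance. We also use the \emph{single crossing principle}. Suppose $\int D\,d\omega=0$, with $D\le0$ to the left of some point $u_0$ and $D\ge0$ to its right. Then $\int Df\,d\omega\le0$ for every bounded non-increasing $f$, because $D\cdot(f-f(u_0))\le0$.

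\subsection{Free multiplicative convolution}

Let $\cM$ be the set of probability measures $\mu$ on $[0,\infty)$ whose mean $\overline\mu$ is finite and positive. For $\mu\in\cM$ put
$$
p(\mu)=\frac{1}{\overline\mu}\left(\int\sqrt x\,d\mu(x)\right)^2\in(0,1].
$$
For a $d\times d$ matrix $A$, let $\mu_A$ be the empirical distribution of its squared singular values. Then $\overline{\mu_A}=\frac1d\|A\|_F^2$ and $p(\mu_A)=\frac1d\nu(A)$.\\

{\bf The $S$-transform:} For $\mu\in\cM$ let $\rho_\mu=1-\mu(\{0\})$. The function
$$
u_\mu(z)=\int\frac{zx}{1+zx}\,d\mu(x)
$$
is an increasing bijection from $(0,\infty)$ to $(0,\rho_\mu)$. Writing $z_\mu$ for its inverse, the $S$-transform is given by $S_\mu(-u)=\frac{1-u}{u}z_\mu(u)$. The function $u\mapsto S_\mu(-u)$ tends to $1/\overline\mu$ as $u\to0$. It is constant if $\mu$ is a point mass and strictly increasing otherwise \cite[Lemmas 2 and 4]{haagerup}.

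\begin{theorem}
\label{thm_bv}
(Bercovici and Voiculescu \cite[Section 6]{bercovici}; see also \cite{belinschi, haagerup}.) For $\mu,\mu'\in\cM$, the free multiplicative convolution $\mu\boxtimes\mu'$ has mean $\overline\mu\,\overline{\mu'}$. It satisfies $\rho_{\mu\boxtimes\mu'}=\min\{\rho_\mu,\rho_{\mu'}\}$, and $S_{\mu\boxtimes\mu'}=S_\mu S_{\mu'}$ on $(-\rho_{\mu\boxtimes\mu'},0)$. The operation $\boxtimes$ is jointly continuous on $\cM$ for weak convergence.
\end{theorem}

\begin{theorem}
\label{thm_freeness}
(Voiculescu \cite{voiculescu}; Collins and \'Sniady \cite[Section 5]{collins} for the orthogonal group.) Let $A_d,B_d$ be deterministic $d\times d$ matrices with $\mu_{A_d}\to\mu\in\cM$ and $\mu_{B_d}\to\mu'\in\cM$ weakly. Then almost surely $\mu_{A_dQB_d}\to\mu\boxtimes\mu'$ weakly.
\end{theorem}

This is usually stated for bounded operator norms. For the general case, cap the squared singular values of $A_d$ and $B_d$ at $K$. This changes the product by a matrix of rank at most $d\delta$, where $\delta=\mu_{A_d}((K,\infty))+\mu_{B_d}((K,\infty))$. By interlacing, it changes the distribution function of $\mu_{A_dQB_d}$ by at most $\delta$. Now let $d\to\infty$ and then $K\to\infty$, using the continuity of $\boxtimes$.

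\section{The product inequality in every dimension}

\begin{theorem}
\label{thm_finite}
Let $N,d,m\ge1$, and let $A$ and $B$ be non-zero matrices of shapes $N\times d$ and $d\times m$. Then
$$
\tfrac1d\,\nu(A)\,\nu(B)\le\EE\,\nu(AQB)\le\min\{\nu(A),\nu(B)\}.
$$
\end{theorem}

Throughout the proof we take $A$ and $B$ to be non-negative diagonal $d\times d$ matrices.

\subsection{The lower bound}

As in \cite[Lemma 4.2]{hadfield}, we compare the nuclear norm with a trace: $\|AQB\|_1=\|AQBQ^t\|_1\ge\Tr(AQBQ^t)$. The right side has expectation $\frac1d\Tr(A)\Tr(B)$. By the Cauchy-Schwarz inequality and (\ref{frobenius}),
\begin{equation}
\label{lower}
\EE\,\nu(AQB)\ge\frac{(\EE\|AQB\|_1)^2}{\EE\|AQB\|_F^2}\ge\tfrac1d\,\nu(A)\,\nu(B).
\end{equation}

\subsection{The upper bound}

We will split off the largest singular value of $A$ and use induction on $d$. This requires two lemmas.

\begin{definition}
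A random positive definite $d\times d$ matrix $M$ is invariant if $OMO^t$ has the same law as $M$ for every $O\in O(d)$.
\end{definition}

For a set of indices $I$, write $M_I$ for the corresponding principal submatrix. The first lemma is classical. It is the normalisation of the Poisson kernel of projective space (compare Furstenberg \cite{furstenberg}).

\begin{lemma}
\label{lem_poisson}
If $M$ is invariant and $1\in I$, then $\EE\big[(\det M_I)^{1/2}\,M_{11}^{-|I|/2}\big]=1$.
\end{lemma}
{\bf Proof:} Let $k=|I|$ and let $v$ be uniform on the unit sphere of $\RR^k$. For a fixed positive definite $P$, evaluating $\int_{\RR^k}e^{-x^tPx}dx$ in polar coordinates gives $\EE(v^tPv)^{-k/2}=(\det P)^{-1/2}$. The matrix $M_I$ is itself invariant. Hence, for $v$ independent of $M$, the pair $(\det M_I,M_{11})$ has the same law as $(\det M_I,v^tM_Iv)$. Now average over $v$ first. \myqed

The second lemma is an elementary inequality, proved in the Appendix.

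\begin{lemma}
\label{lem_two_variable}
Let $0<b\le a$. There exist $c_1,c_2,c_3\ge0$, depending only on $a$ and $b$, such that for all $0<y\le x$,
\begin{equation}
\label{two_variable}
\frac{(1+x)^2}{1+y}\le\frac{(1+a)^2}{1+b}+c_1(x-a)+c_2\big((x^2-y)-(a^2-b)\big)+c_3\Big(\frac{x^2}{y}-\frac{a^2}{b}\Big).
\end{equation}
\end{lemma}

\begin{theorem}
\label{thm_invariant}
If $A=\diag(\lambda_1,\ldots,\lambda_d)$ with all $\lambda_i>0$, and $M$ is invariant, then $\EE\,\nu(AM^{1/2})\le\nu(A)$.
\end{theorem}
{\bf Proof:} For $d=1$ both sides equal $1$. Let $d\ge2$ and assume the result for $d-1$. After permuting and rescaling, $\lambda_1=1\ge\lambda_i$ for all $i$. Put
$$
A'=\diag(\lambda_2,\ldots,\lambda_d),\qquad a=\sum_{i\ge2}\lambda_i,\qquad b=\sum_{i\ge2}\lambda_i^2 .
$$
Then $0<b\le a$ and $\nu(A)=(1+a)^2/(1+b)$. Define a vector $w$ and a positive definite matrix $R$, both indexed by $\{2,\ldots,d\}$, by
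$$
M=M_{11}\begin{pmatrix}1&w^t\\ w&ww^t+R\end{pmatrix}.
$$
Conjugating $M$ by $\diag(1,O)$ conjugates $R$ by $O$, so $R$ is invariant. For non-empty $J\subseteq\{2,\ldots,d\}$ we have $\det M_{\{1\}\cup J}=M_{11}^{|J|+1}\det R_J$, so Lemma \ref{lem_poisson} gives
\begin{equation}
\label{minors}
\EE\,(\det R_J)^{1/2}=1.
\end{equation}

Let $Z=A'R^{1/2}$, $x=\|Z\|_1$ and $y=\|Z\|_F^2$. We claim that
\begin{equation}
\label{three}
\EE(x)\le a,\qquad\EE(x^2-y)\le a^2-b,\qquad\EE(x^2/y)\le a^2/b .
\end{equation}
The rows $z_i$ of $Z$ have Gram matrix $A'RA'$. Thus $x\le\sum_i|z_i|=\sum_{i\ge2}\lambda_iR_{ii}^{1/2}$, and (\ref{minors}) gives the first inequality. The exterior square $\wedge^2Z$ has rows $z_i\wedge z_j$, and its singular values are the products of pairs of singular values of $Z$. Therefore
$$
0\le x^2-y=2\|{\wedge^2Z}\|_1\le2\sum_{2\le i<j}|z_i\wedge z_j|=2\sum_{2\le i<j}\lambda_i\lambda_j(\det R_{\{i,j\}})^{1/2},
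$$
where all terms vanish if $d=2$. So (\ref{minors}) also gives the second inequality. The third is the induction hypothesis, applied to $A'$ and $R$.

Next, $AMA=M_{11}GG^t$, where
$$
G=\begin{pmatrix}1&0\\ A'w&Z\end{pmatrix},
$$
so $\nu(AM^{1/2})=\nu(G)$. Let $\ell\ge1$ be the length of the first column of $G$. Then $\|G\|_1\le\ell+x$ and $\|G\|_F^2=\ell^2+y$. The derivative of $(\ell+x)^2/(\ell^2+y)$ in $\ell$ has the sign of $y-\ell x$, so its maximum over $\ell\ge1$ is at $\ell_*=\max\{1,y/x\}$. Hence
$$
\nu(G)\le\frac{(1+x_*)^2}{1+y_*},\qquad x_*=\frac{x}{\ell_*},\qquad y_*=\frac{y}{\ell_*^2}.
$$
Since $y_*\le x_*$, Lemma \ref{lem_two_variable} applies to $(x_*,y_*)$. Moreover $x_*\le x$, $x_*^2-y_*\le x^2-y$ and $x_*^2/y_*=x^2/y$. As the $c_i$ are non-negative,
$$
\nu(G)\le\nu(A)+c_1(x-a)+c_2\big((x^2-y)-(a^2-b)\big)+c_3\Big(\frac{x^2}{y}-\frac{a^2}{b}\Big).
$$
The $c_i$ are deterministic, so taking expectations and using (\ref{three}) completes the induction. \myqed

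We can now finish the proof of Theorem \ref{thm_finite}. If $A$ and $B$ are invertible, Theorem \ref{thm_invariant} with $M=QB^2Q^t$ gives $\EE\,\nu(AQB)\le\nu(A)$. In general, apply this to $A+\epsilon I$ and $B+\epsilon I$ and let $\epsilon\to0$. The limit is justified because $\nu$ is bounded and continuous on non-zero matrices, and $AQB\ne0$ almost surely. Transposing gives $\EE\,\nu(AQB)\le\nu(B)$. \myqed

\subsection{Optimality of the exponent}

By Jensen's inequality, $\EE f(\nu(AQB))\le f(\nu(A))$ for every increasing concave $f$. No power above the first has this property.

\begin{lemma}
For each $\gamma>1$ there are $2\times2$ matrices $A,B$ with $\EE\big(\nu(AQB)^\gamma\big)>\nu(A)^\gamma$.
\end{lemma}
{\bf Proof:} Take $A=\diag(1,\epsilon)$, $B=\diag(1,2)$, $M=QB^2Q^t$ and $\xi=(\det M)^{1/2}/M_{11}$. The variable $\xi$ is bounded and non-constant, and $\EE\,\xi=1$ by Lemma \ref{lem_poisson}. A $2\times2$ matrix $G$ has $\nu(G)=1+2|\det G|/\|G\|_F^2$. Hence $\nu(AQB)=1+2\epsilon\xi+O(\epsilon^3)$ uniformly in $Q$, and $\nu(A)=1+2\epsilon+O(\epsilon^3)$. So
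$$
\EE\big(\nu(AQB)^\gamma\big)-\nu(A)^\gamma=2\gamma(\gamma-1)\,\mathrm{Var}(\xi)\,\epsilon^2+O(\epsilon^3),
$$
which is positive for small $\epsilon$. \myqed

\section{The optimal bounds for large width}

Fix $L\ge2$. For non-zero $d\times d$ matrices $A_1,\ldots,A_L$ and independent Haar orthogonal $Q_i$, write
$$
Y=A_1Q_1A_2\cdots Q_{L-1}A_L .
$$
The first factor may equally be $N\times d$ and the last $d\times m$, since they can be replaced by $(A_1^tA_1)^{1/2}$ and $(A_LA_L^t)^{1/2}$. When $d$ varies, we take the Haar matrices for different $d$ to be independent.

\begin{definition}
Let $\omega$ be the probability measure $\frac2\pi\sqrt{(1-u)/u}\,du$ on $(0,1)$. For $s\in(0,1]$ and $\bs=(s_1,\ldots,s_L)\in(0,1]^L$, define
$$
g_s(u)=\sqrt{\frac{(1-u/s)_+}{1-u}},\qquad\Phi(\bs)=\left(\int g_{s_1}\cdots g_{s_L}\,d\omega\right)^2 .
$$
\end{definition}

Each $g_s$ is non-increasing with values in $[0,1]$, and $\Phi$ is continuous by dominated convergence.

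\begin{theorem}
\label{thm_sharp}
(i) There are numbers $\epsilon_L(d)$, depending only on $L$ and $d$ and tending to $0$ as $d\to\infty$, with the following property. For all non-zero $A_1,\ldots,A_L$, with $s_i=\frac1d\nu(A_i)$,
\begin{equation}
\label{positive_part}
\EE\big(\tfrac1d\nu(Y)-\Phi(\bs)\big)_+\le\epsilon_L(d),
\end{equation}
and
$$
s_1\cdots s_L\le\tfrac1d\EE\,\nu(Y)\le\min\{s_1,\ldots,s_L,\ \Phi(\bs)+\epsilon_L(d)\}.
$$
(ii) For every $\bs\in(0,1]^L$ and every $y\in[s_1\cdots s_L,\Phi(\bs)]$, there are sequences of matrices with $\frac1d\nu(A_i)\to s_i$ for each $i$, and $\frac1d\nu(Y)\to y$ in $L^1$.
\end{theorem}

We first solve the corresponding problem for free convolutions, then establish some properties of $\Phi$, and then return to matrices.

\subsection{Projections are extremal}

For $\mu\in\cM$ define $g_\mu(u)=(\overline\mu\,S_\mu(-u))^{-1/2}$ on $(0,\rho_\mu)$, and $g_\mu(u)=0$ on $[\rho_\mu,1)$. This function is non-increasing, has $g_\mu(0+)=1$, and is unchanged by dilating $\mu$. By Theorem \ref{thm_bv},
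\begin{equation}
\label{multiplicative}
g_{\mu\boxtimes\mu'}=g_\mu\,g_{\mu'} .
\end{equation}
A projection of normalised rank $s$ has distribution $\pi_s=(1-s)\delta_0+s\delta_1$. Here $u_{\pi_s}(z)=sz/(1+z)$, which gives $g_{\pi_s}=g_s$. Also $p(\pi_s)=s$.

The next formula is the case $\gamma=\frac12$ of Haagerup and M\"oller \cite[Lemma 10]{haagerup}. We include a proof because we allow an atom at $0$.

\begin{lemma}
\label{lem_half}
For $\mu\in\cM$, $\sqrt{p(\mu)}=\int g_\mu\,d\omega$.
\end{lemma}
{\bf Proof:} Since $\sqrt x=\frac2\pi\int_0^\infty\frac{x}{t^2+x}\,dt$, we have
$$
\int\sqrt x\,d\mu=\frac2\pi\int_0^\infty u_\mu(t^{-2})\,dt=\frac2\pi\int_0^{\rho_\mu}z_\mu(u)^{-1/2}\,du .
$$
The second equality computes the area of $\{(t,u):t>0,\ 0<u<u_\mu(t^{-2})\}$ in two ways. Finally $z_\mu(u)^{-1}=\overline\mu\,g_\mu(u)^2(1-u)/u$. \myqed

\begin{lemma}
\label{lem_extremal}
Let $\mu\in\cM$ and $s=p(\mu)$. Then $\int g_\mu f\,d\omega\le\int g_sf\,d\omega$ for every bounded non-increasing $f$ on $(0,1)$.
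\end{lemma}
{\bf Proof:} We first show that $h(u)=(1-u)g_\mu(u)^2$ is convex on $(0,1)$. At $u=u_\mu(z)$,
$$
h(u)=\frac{1}{\overline\mu}\int\frac{x}{1+zx}\,d\mu,\qquad
-\overline\mu\,h'(u)=\frac{\int x^2(1+zx)^{-2}\,d\mu}{\int x(1+zx)^{-2}\,d\mu}.
$$
The last ratio is the mean of the probability measure proportional to $x(1+zx)^{-2}d\mu$. Increasing $z$ to $z'$ reweights this measure by $\big(\frac{1+zx}{1+z'x}\big)^2$, a decreasing function of $x$. By Chebyshev's inequality the mean does not increase. So $h'$ is negative and non-decreasing on $(0,\rho_\mu)$. Since $h(u)\to0$ as $u\to\rho_\mu$, the extension of $h$ by zero is still convex.

The function $h(u)-(1-u/s)$ is therefore convex and vanishes at $0+$, so its quotient by $u$ is non-decreasing. Thus there is $u_0\in[0,1]$ such that $h(u)\le1-u/s$ for $u<u_0$, and $h(u)\ge1-u/s$ for $u>u_0$. As $h\ge0$, the same inequalities hold with $(1-u/s)_+$ in place of $1-u/s$. That is, $g_\mu\le g_s$ to the left of $u_0$ and $g_\mu\ge g_s$ to its right. By Lemma \ref{lem_half} both functions have $\omega$-integral $\sqrt s$, and the single crossing principle gives the result. \myqed

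\begin{theorem}
\label{thm_free}
Let $\mu_1,\ldots,\mu_L\in\cM$ and $s_i=p(\mu_i)$. Then
$$
s_1\cdots s_L\le p(\mu_1\boxtimes\cdots\boxtimes\mu_L)=\left(\int g_{\mu_1}\cdots g_{\mu_L}\,d\omega\right)^2\le\Phi(\bs),
$$
with equality on the right when each $\mu_i$ is a dilation of $\pi_{s_i}$.
\end{theorem}
{\bf Proof:} The middle identity follows from (\ref{multiplicative}) and Lemma \ref{lem_half}. Any product of functions $g_\mu$ is bounded and non-increasing. So the lower bound follows from Chebyshev's inequality, and the upper bound follows by using Lemma \ref{lem_extremal} to replace the $g_{\mu_i}$ by the $g_{s_i}$ one at a time. \myqed

\subsection{Properties of $\Phi$}

\begin{lemma}
\label{lem_scaling}
Let $\bt\in(0,1]^L$ and $k_1,\ldots,k_L\ge0$. Put $k=\sum_ik_i$ and $s_i=t_i/(1+k_i)$. Then $\Phi(\bt)/(1+k)\le\Phi(\bs)$.
\end{lemma}
{\bf Proof:} Let $h_{\bs}(u)=(1-u)\prod_ig_{s_i}(u)^2$, so that $\sqrt{\Phi(\bs)}=\frac2\pi\int_0^1\sqrt{h_{\bs}(u)/u}\,du$. For $v\in(0,1)$ put $u=v/(1+k)$ and $u_i=(1+k_i)u\le v$. Then
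$$
g_{s_i}(u)^2=\frac{1-u_i}{1-u}\,g_{t_i}(u_i)^2\ge\Big(1-\frac{k_iu}{1-u}\Big)g_{t_i}(v)^2 .
$$
The factors in brackets lie in $(0,1]$, so their product is at least $1-\frac{ku}{1-u}=\frac{1-v}{1-u}$. Hence $h_{\bs}(u)\ge h_{\bt}(v)$. Restricting the integral to $u<1/(1+k)$ and changing variable to $v$ gives $\sqrt{\Phi(\bs)}\ge(1+k)^{-1/2}\sqrt{\Phi(\bt)}$. \myqed

\begin{lemma}
\label{lem_phi}
If at least two of the $s_i$ are less than $1$, then $\Phi(\bs)<\min_is_i$. Furthermore, for all $\bs$, with $T=\sum_i(1/s_i-1)$,
\begin{equation}
\label{phi_bounds}
\frac{1}{1+T}\le\Phi(\bs)\le\frac{1}{1+\frac\pi8T},
\end{equation}
and $\frac\pi8$ is the largest constant for which this holds for all $L$.
\end{lemma}
{\bf Proof:} The first claim holds because $\int g_s\,d\omega=\sqrt s$, and $g_s<1$ on $(0,1)$ when $s<1$. The lower bound in (\ref{phi_bounds}) is Lemma \ref{lem_scaling} with $\bt=(1,\ldots,1)$. For the upper bound, put $\tau_i=1/s_i-1$ and substitute $w=u/(1-u)$:
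\begin{equation}
\label{w_integral}
\sqrt{\Phi(\bs)}=\frac2\pi\int_0^\infty\frac{\prod_i(1-\tau_iw)_+^{1/2}}{\sqrt w\,(1+w)^2}\,dw\le\frac2\pi\int_0^\infty\frac{e^{-Tw/2}}{\sqrt w\,(1+w)^2}\,dw .
\end{equation}
Both $\frac2\pi w^{-1/2}(1+w)^{-2}$ and $\frac2\pi w^{-1/2}e^{-4w/\pi}$ are probability densities on $(0,\infty)$. The logarithm of their ratio is $4w/\pi-2\ln(1+w)$, which changes sign once, from negative to positive. By the single crossing principle, the right side of (\ref{w_integral}) is at most
$$
\frac2\pi\int_0^\infty w^{-1/2}e^{-(4/\pi+T/2)w}\,dw=\big(1+\tfrac\pi8T\big)^{-1/2}.
$$
Finally take all $s_i=\frac12$, so that $T=L$. Substituting $w=v/L$ in the first integral of (\ref{w_integral}), dominated convergence gives $L\,\Phi(\bs)\to8/\pi$ as $L\to\infty$. \myqed

\subsection{Outlying singular values}

A vanishing fraction of the singular values of a matrix may carry a positive fraction of its squared Frobenius norm. In that case $\frac1d\nu$ is not determined by the limiting spectrum, and $\frac1d\|Y\|_F^2$ need not concentrate. We keep track of this as follows.

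\begin{definition}
Let $\mu\in\cM$ and $k\ge0$. A sequence of non-zero $d\times d$ matrices $A_d$, with $d\to\infty$, is of type $(\mu,k)$ if $\mu_{A_d}\to\mu$ weakly and $\liminf\frac1d\|A_d\|_F^2\ge(1+k)\overline\mu$.
\end{definition}

\begin{lemma}
\label{lem_type}
Let $A_d$ and $B_d$ be deterministic, of types $(\mu,k)$ and $(\mu',k')$. Then
\begin{enumerate}
\item[(a)] $\limsup\frac1d\nu(A_d)\le p(\mu)/(1+k)$;
\item[(b)] almost surely, $A_dQB_d$ is of type $(\mu\boxtimes\mu',k+k')$.
\end{enumerate}
\end{lemma}
{\bf Proof:} (a) For $K>0$, applying Cauchy-Schwarz to the part of $\int\sqrt x\,d\mu_{A_d}$ over $[K,\infty)$ gives
\begin{equation}
\label{truncation}
\sqrt{\tfrac1d\nu(A_d)}\le\frac{\int\sqrt{\min\{x,K\}}\,d\mu_{A_d}}{\sqrt{\frac1d\|A_d\|_F^2}}+\sqrt{\mu_{A_d}([K,\infty))}.
\end{equation}
Let $d\to\infty$ and then $K\to\infty$.

(b) Weak convergence is Theorem \ref{thm_freeness}. For the norm, take $A_d=\diag(\sqrt{x_i})$ and $B_d=\diag(\sqrt{y_j})$. Fix $K>0$ and let $x_i'=\min\{x_i,K\}$, $y_j'=\min\{y_j,K\}$. The averages of these numbers converge to $\xi_K=\int\min\{x,K\}\,d\mu>0$ and $\eta_K=\int\min\{y,K\}\,d\mu'>0$ respectively. We have
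$$
\|A_dQB_d\|_F^2=\sum_{i,j}x_iy_jQ_{ij}^2\ge\sum_ix_i\sum_jy_j'Q_{ij}^2+\sum_j(y_j-y_j')\sum_ix_i'Q_{ij}^2 .
$$
Each inner sum is a $2K$-Lipschitz function of a row or column of $Q$, which is uniform on the sphere. By L\'evy's concentration inequality \cite{ledoux}, it differs from its mean by more than $\epsilon$ with probability at most $Ce^{-cd\epsilon^2/K^2}$, for absolute constants $C,c>0$. By a union bound and the Borel-Cantelli lemma, the inner sums converge almost surely to $\eta_K$ and $\xi_K$ respectively, uniformly in $i$ and $j$. Hence almost surely
$$
\liminf\tfrac1d\|A_dQB_d\|_F^2\ge(1+k)\,\overline\mu\,\eta_K+\big((1+k')\overline{\mu'}-\eta_K\big)\xi_K .
$$
As $K\to\infty$ through the integers, the right side tends to $(1+k+k')\overline\mu\,\overline{\mu'}$. \myqed

When outliers carry no weight, we obtain an exact limit.

\begin{theorem}
\label{thm_limit}
Suppose that $\mu_{A_i}\to\mu_i\in\cM$ weakly and $\frac1d\|A_i\|_F^2\to\overline{\mu_i}$, for each $i$. Then $\frac1d\nu(Y)\to p(\mu_1\boxtimes\cdots\boxtimes\mu_L)$ in $L^1$.
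\end{theorem}
{\bf Proof:} Let $\mu=\mu_1\boxtimes\cdots\boxtimes\mu_L$. Apply Lemma \ref{lem_type}(b) repeatedly, conditioning each time on the earlier Haar matrices. This shows that $Y$ is almost surely of type $(\mu,0)$, so $\limsup\frac1d\nu(Y)\le p(\mu)$ almost surely. By bounded convergence, $\EE(\frac1d\nu(Y)-p(\mu))_+\to0$.

In the other direction, weak convergence and Fatou's lemma give $\liminf\frac1d\EE\|Y\|_1\ge\int\sqrt x\,d\mu$, while $\frac1d\EE\|Y\|_F^2\to\overline\mu$ by (\ref{frobenius}). Using Cauchy-Schwarz as in (\ref{lower}), $\liminf\frac1d\EE\,\nu(Y)\ge p(\mu)$. The two estimates together give convergence in $L^1$. \myqed

\subsection{Proof of Theorem \ref{thm_sharp}}

{\bf Part (i):} Applying Theorem \ref{thm_finite} to one factor at a time gives
\begin{equation}
\label{iterated}
s_1\cdots s_L\le\tfrac1d\EE\,\nu(Y)\le\min_is_i .
\end{equation}
It remains to prove (\ref{positive_part}). Suppose that for some $\epsilon>0$ its left side is at least $\epsilon$ along a sequence of examples with $d\to\infty$. By (\ref{iterated}), $\frac1d\nu(A_i)\ge\epsilon$ along this sequence, for each $i$.

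Rescale so that $\frac1d\|A_i\|_F^2=1$. The measures $\mu_{A_i}$ have mean $1$, so along a subsequence they converge weakly to probability measures $\mu_i$ with $\overline{\mu_i}\le1$. The bound on the means also makes $\sqrt x$ uniformly integrable, so
$$
\tfrac1d\nu(A_i)\to s_i^*:=\left(\int\sqrt x\,d\mu_i\right)^2\ge\epsilon .
$$
In particular $\mu_i\in\cM$. Put $t_i=p(\mu_i)$ and $k_i=1/\overline{\mu_i}-1$. Then $s_i^*=t_i/(1+k_i)$, and the $i$th factor is of type $(\mu_i,k_i)$. By Lemma \ref{lem_type}, Theorem \ref{thm_free} and Lemma \ref{lem_scaling} in turn, almost surely
$$
\limsup\tfrac1d\nu(Y)\le\frac{p(\mu_1\boxtimes\cdots\boxtimes\mu_L)}{1+\sum_ik_i}\le\frac{\Phi(\bt)}{1+\sum_ik_i}\le\Phi(\bs^*).
$$
By continuity of $\Phi$ and bounded convergence, the left side of (\ref{positive_part}) tends to $0$ along the subsequence. This is a contradiction.\\

{\bf Part (ii):} Let $0<\epsilon\le1$. If $s_i=1$, put $\mu_i^\epsilon=\delta_1$. Otherwise put $\tau=1/s_i-1$ and $q=\epsilon s_i$, and let $\mu_i^\epsilon$ be the law of $\zeta^2$, where
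$$
\zeta=\begin{cases}1+\sqrt{\tau(1-q)/q}&\text{with probability }q,\\ 1-\sqrt{\tau q/(1-q)}&\text{with probability }1-q.\end{cases}
$$
The variable $\zeta$ is non-negative, with mean $1$ and variance $\tau$. So for every $\epsilon$ the measure $\mu_i^\epsilon$ has mean $1/s_i$, and $p(\mu_i^\epsilon)=s_i$. It is a dilation of $\pi_{s_i}$ when $\epsilon=1$, and tends weakly to $\delta_1$ as $\epsilon\to0$.

By Theorem \ref{thm_bv}, $\mu^\epsilon=\mu_1^\epsilon\boxtimes\cdots\boxtimes\mu_L^\epsilon$ is weakly continuous in $\epsilon$, tends weakly to $\delta_1$ as $\epsilon\to0$, and has constant mean $1/(s_1\cdots s_L)$. By uniform integrability of $\sqrt x$, the function $\epsilon\mapsto p(\mu^\epsilon)$ is continuous and tends to $s_1\cdots s_L$ as $\epsilon\to0$. It equals $\Phi(\bs)$ at $\epsilon=1$. Hence its range is dense in $[s_1\cdots s_L,\Phi(\bs)]$.

By Theorem \ref{thm_limit}, each $p(\mu^\epsilon)$ is realised as a limit by diagonal matrices whose entries take the values of $\zeta$ in asymptotically the right proportions. A diagonal argument shows that the set of realisable limits is closed, and the result follows. \myqed

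\section{Application to Neural Networks}

\subsection{The product conjecture}

\begin{theorem}
\label{thm_conjecture}
Let $X$ and $W$ be independent random matrices of shapes $N\times d$ and $d\times m$, both column-demeaned and almost surely non-zero. Suppose that $XO$ has the same law as $X$ for every $O\in O(d)$. Then
$$
\tfrac1d\,\EE\,\PP(X)\cdot\EE\,\PP(W)\le\EE\,\PP(XW)\le\EE\min\{\PP(X),\PP(W)\}.
$$
\end{theorem}
{\bf Proof:} By (\ref{centring}), $\PP$ agrees with $\nu$ on $X$, $W$ and $XW$. For $Q$ independent of $(X,W)$, the products $XW$ and $XQW$ have the same law. Apply Theorem \ref{thm_finite} conditionally on $(X,W)$, and use independence for the lower bound. \myqed

The inequality proposed in \cite[Conjecture 4.1]{hadfield} is
$$
\tfrac1d\EE\,\PP(X)\cdot\tfrac1m\EE\,\PP(W)\le\tfrac1m\EE\,\PP(XW)\le\min\{\tfrac1d\EE\,\PP(X),\tfrac1m\EE\,\PP(W)\}.
$$
For $m\ge d$, Theorem \ref{thm_conjecture} proves this for all the ensembles above, with no moment assumptions and no need for the sizes to be large.

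For $m<d$ it proves the same statement with $\frac1m\EE\,\PP(X)$ in place of $\frac1d\EE\,\PP(X)$ in the minimum, and a change is necessary. Indeed, take $N=d=2m$. Let $X_0$ and $W$ be column-demeaned of rank $m$, with all non-zero singular values equal to $1$, and let $X=X_0Q$. Then $\frac1d\PP(X)=\frac12$, whereas Theorem \ref{thm_limit} gives $\frac1m\EE\,\PP(XW)\to2\Phi(\frac12,\frac12)=8/\pi^2>\frac12$. Here we used
$$
\sqrt{\Phi(\tfrac12,\tfrac12)}=\frac2\pi\int_0^{1/2}\frac{1-2u}{\sqrt{u(1-u)}}\,du=\frac2\pi .
$$

\subsection{Pareto ensembles}

We use the model to which (\ref{hadfield_bound}) is reduced in \cite[Theorem 4.1]{hadfield}. Let $A$ and $B$ be diagonal, independent of each other and of $Q$, with iid Pareto entries of tail exponents $\alpha$ and $\beta$. Thus $\mathbb{P}(A_{ii}>x)=x^{-\alpha}$ for $x\ge1$. Conditioning on $A$ and $B$ in Theorem \ref{thm_finite} gives (\ref{hadfield_bound}) for this model for every $d$ and all $\alpha,\beta>0$.

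We can also identify the limit. Let $\mu_\alpha$ be the law of $A_{11}^2$. For $\alpha>2$ it lies in $\cM$, and $p(\mu_\alpha)=C(\alpha):=\alpha(\alpha-2)/(\alpha-1)^2$.

\begin{theorem}
\label{thm_pareto}
As $d\to\infty$, $\frac1d\nu(AQB)$ converges in $L^1$ to a constant $\Lambda(\alpha,\beta)$. If $\min\{\alpha,\beta\}\le2$, then $\Lambda(\alpha,\beta)=0$. If $2<\alpha,\beta<\infty$, then $\Lambda(\alpha,\beta)=(\int g_{\mu_\alpha}g_{\mu_\beta}\,d\omega)^2$, and
$$
C(\alpha)C(\beta)<\Lambda(\alpha,\beta)\le\Phi(C(\alpha),C(\beta))<\min\{C(\alpha),C(\beta)\}.
$$
\end{theorem}
{\bf Proof:} Almost surely $\mu_A\to\mu_\alpha$ weakly and $\frac1d\|A\|_F^2\to\EE A_{11}^2$, and similarly for $B$. If $\alpha\le2$, the second limit is infinite, so (\ref{truncation}) gives $\frac1d\nu(A)\to0$ almost surely. Theorem \ref{thm_finite} and bounded convergence then give $\Lambda=0$. The case $\beta\le2$ is the same.

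If $\alpha,\beta>2$, apply Theorem \ref{thm_limit} conditionally on $A$ and $B$, followed by Theorem \ref{thm_free} and Lemma \ref{lem_phi}. The first inequality is strict because $g_{\mu_\alpha}$ and $g_{\mu_\beta}$ are strictly decreasing, and so have positive covariance under $\omega$. \myqed

The argument for the upper bound in \cite{hadfield} identifies this limit with $C(\min\{\alpha,\beta\})$, on the basis of the tail exponent of the product. Theorem \ref{thm_pareto} shows that the true limit is strictly smaller. Our proofs do not use that argument.

\subsection{Layerwise evolution}

Consider a linear network $X_\ell=X_{\ell-1}W_\ell+{\bf 1}{\bf b}_\ell^t$, with a fixed input satisfying $(X_0)_{\coldem}\ne0$. Suppose the $W_\ell$ are independent and almost surely non-zero, and that the law of each is invariant under left multiplication by orthogonal matrices. Centred iid Gaussian weights are one example.

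\begin{corollary}
For any widths, the sequence $\PP(X_\ell)$ is a supermartingale, and for $t>0$,
$$
\mathbb{P}\Big(\sup_\ell\PP(X_\ell)\ge1+t\Big)\le\frac{\PP(X_0)-1}{t}.
$$
If all the widths equal $d$, and $\nu(W_\ell)\le sd$ almost surely for some $s\in(0,1)$, then
$$
\tfrac1d\EE\,\PP(X_L)\le\frac{1}{1+\frac\pi8L(1/s-1)}+\epsilon_{L+1}(d).
$$
\end{corollary}
{\bf Proof:} By (\ref{centring}), $\PP(X_\ell)=\nu((X_0)_{\coldem}W_1\cdots W_\ell)$. Each $W_\ell$ has the law of $Q_\ell W_\ell$, with $Q_\ell$ an independent Haar matrix. So Theorem \ref{thm_finite} gives $\EE(\PP(X_\ell)\mid W_1,\ldots,W_{\ell-1})\le\PP(X_{\ell-1})$. The first inequality is the maximal inequality for the non-negative supermartingale $\PP(X_\ell)-1$. The second follows from Theorem \ref{thm_sharp}(i), applied conditionally on the $W_\ell$, together with (\ref{phi_bounds}). \myqed

\section{Conclusion}

We have shown that under a uniformly random relative orientation, the product inequality for the Patnaik-Pearson dimension holds for all spectra and at every width. For large width and a fixed number of factors, we have found the exact range of the expected dimension of a product in terms of the dimensions of the factors. Projections give the largest value. The smallest is approached by matrices with a flat bulk and a small fraction of large singular values.

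Our bound $\epsilon_L(d)$ comes from a compactness argument and has no explicit rate. It would be useful to find one, and to know whether it can be taken independent of $L$. Our results also rely on random orientation, and it remains to be seen how well they describe trained weights, which may be aligned with the data.

\section{Appendix: Proof of Lemma \ref{lem_two_variable}}

Given $0<b\le a$, define
$$
r=\frac ba\in(0,1],\qquad c=\frac1{1+a},\qquad\kappa=c(1-r),\qquad\sigma=c(1+b).
$$
Then $\sigma=r+\kappa=1-\kappa a$. Put
$$
\theta=\begin{cases}c^2&\text{if }a\le1,\\ c^2(1-r)&\text{if }a>1.\end{cases}
$$
In both cases $\kappa^2\le\theta\le c^2<1$. Also $\theta(a-r)\le\kappa$: for $a\le1$ use $a-r\le1-r$, and for $a>1$ use $\theta=c\kappa$ and $ca<1$. So the constants
$$
c_1=\frac{2(\kappa-\theta(a-r))}{\sigma^2},\qquad c_2=\frac{\theta}{\sigma^2},\qquad c_3=\frac{(1-\theta)r^2}{\sigma^2}
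$$
are non-negative.

Let $U=rx-y$ and $V=x-a$, so that $U+\kappa V=\sigma(1+x)-(1+y)$. Expanding the squares verifies the identities
\begin{align*}
\sigma^2\Big(\frac{(1+x)^2}{1+y}-\frac{(1+a)^2}{1+b}\Big)&=2\sigma V-(y-b)+\frac{(U+\kappa V)^2}{1+y},\\
(x^2-y)-(a^2-b)&=2aV-(y-b)+V^2,\\
r^2\Big(\frac{x^2}{y}-\frac{a^2}{b}\Big)&=2rV-(y-b)+\frac{U^2}{y}.
\end{align*}
Multiply (\ref{two_variable}) by $\sigma^2$ and substitute these. The linear terms cancel, and (\ref{two_variable}) becomes
$$
H(x,y):=(1-\theta)\frac{U^2}{y}+\theta V^2-\frac{(U+\kappa V)^2}{1+y}\ge0\qquad(0<y\le x).
$$
If $\theta=0$, then $\kappa=0$ and this is clear. Otherwise put $\delta=1-\kappa^2/\theta$. Thus $\delta=2r-r^2$ if $a\le1$, and $\delta=r$ if $a>1$.\\

{\bf Case 1: $\theta y\le(1-\theta)\delta$.} By Cauchy-Schwarz,
$$
(U+\kappa V)^2\le\Big(\frac{y}{1-\theta}+\frac{\kappa^2}{\theta}\Big)\Big((1-\theta)\frac{U^2}{y}+\theta V^2\Big).
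$$
The first factor equals $1+y+\frac{\theta y}{1-\theta}-\delta$, which is at most $1+y$. So $H\ge0$.\\

{\bf Case 2: $\theta y>(1-\theta)\delta$.} For fixed $y$, write $H=H_0+2H_1(x-y)+H_2(x-y)^2$. Since $x\ge y$, it is enough to show that $H_0,H_1,H_2\ge0$. At $x=y$ we have $U=-(1-r)y=-\kappa(1+a)y$ and $U+\kappa V=-\kappa a(1+y)$.

For the constant term, use $\theta\ge\kappa^2$ and $(1-\theta)(1+a)^2\ge a^2+2a$:
\begin{align*}
H_0&=(1-\theta)\kappa^2(1+a)^2y+\theta(y-a)^2-\kappa^2a^2(1+y)\\
&\ge\kappa^2\big[(a^2+2a)y+(y-a)^2-a^2(1+y)\big]=\kappa^2y^2\ge0 .
\end{align*}

For the linear term, use the assumption of this case and $\sigma\kappa\ge c^2(1-r)$:
\begin{align*}
H_1&=-(1-\theta)r(1-r)+\theta(y-a)+\sigma\kappa a\\
&\ge(1-\theta)(\delta-r+r^2)+a\big(c^2(1-r)-\theta\big).
\end{align*}
If $a>1$, the last expression is $(1-\theta)r^2\ge0$. If $a\le1$, it is $(1-c^2)r-ac^2r=r(1-c)\ge0$.

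For the quadratic term, Cauchy-Schwarz gives
$$
H_2=\theta+\frac{(1-\theta)r^2}{y}-\frac{\sigma^2}{1+y}\ge\frac{(\sqrt\theta+r\sqrt{1-\theta})^2-\sigma^2}{1+y},
$$
so it suffices to check that $\sqrt\theta+r\sqrt{1-\theta}\ge\sigma$. If $a\le1$, the left side is at least $c+r(1-c)=\sigma$. If $a>1$, then $c<\frac12$, and so $(1+rc)\sqrt{1-r}\le(1+\frac r2)(1-\frac r2)\le1$. Hence
$$
\sqrt\theta=c\sqrt{1-r}\ge c(1-r)(1+rc)=\kappa+r\theta .
$$
Adding $r\sqrt{1-\theta}\ge r-r\theta$ gives $\sqrt\theta+r\sqrt{1-\theta}\ge\kappa+r=\sigma$, as required. \myqed

\end{document}
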